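\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\br}{\mathbf r}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Adj}{\mathrm{Adj}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Jl}{J_{\mathrm{loc}}}
\newcommand{\Jf}{J_{\mathrm{fil}}}

\begin{document}

\title{Localized Optimal Control via Graph Filters: Exactness on Distance-Regular
Graphs and a Sharp Threshold on Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
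\maketitle

\begin{abstract}
Yang, Gama, Sojoudi and Matni showed that if the data of a linear quadratic problem are
polynomials in a symmetric graph matrix $S$, then the \emph{centralized} optimal controller
is a graph filter. We extend their theorem to control under communication constraints. We
compare filters with $r+1$ taps against all policies, including nonlinear ones, in which
each node uses the disturbances within $r$ hops. Suppose that the plant is stable, or that
all information is also shared after a finite delay. Then the excess cost of the best filter
over the centralized optimum is at most $1+\kappa\delta_r$ times that of the best policy.
Here $\kappa$ is a condition number of the problem, $\delta_r$ depends only on the graph and
$S$, and the bound is sharp as $\kappa\to1$. For adjacency matrices, all the $\delta_r$
vanish exactly when the graph is distance-regular. For a random $d$-regular graph on $N$
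nodes, with $d\ge3$ fixed, we prove a sharp threshold at the diameter. With high
probability, $\delta_r=O((r+1)/\log N)$ for $r\le(1-\varepsilon)\log_{d-1}N$, and
$\delta_r=\infty$ for $(1+\varepsilon)\log_{d-1}N\le r\le N^{1-\varepsilon}$.
\end{abstract}

\section{Introduction}

Optimal control becomes hard once different actuators know different things, even for
linear quadratic Gaussian models \cite{Wit}. Tractable theories therefore rely on structure,
either in the flow of information \cite{HoChu,BV,SLS} or in the symmetries of the plant
\cite{BPD}.

Yang, Gama, Sojoudi and Matni \cite{YGSM} introduced a structure of the second kind, the
Graph Symmetric System (GSS). Their main theorem \cite[Thm.~2]{YGSM} says that the optimal
centralized response of a GSS is a graph filter whose taps are transfer functions. This
filter may need $N-1$ exchanges between neighbors per time step, so they go on to design
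filters with few taps. Their theorem does not say whether such filters are a good use of
limited communication. A filter with $r+1$ taps has $r+1$ parameters per lag, whereas a
general $r$-hop controller has one for every pair of nodes within distance $r$.

\emph{Contributions:} We extend the theorem of \cite{YGSM} to problems with communication
constraints. The competitors are all policies that respect a given pattern of access to the
disturbances. In two standard cases, described in \S\ref{sec:lqr}, this is the same as a
pattern of access to the states.
\begin{itemize}
\item On every graph, if the plant is stable or information is eventually shared, the
restriction to filters multiplies the excess cost by at most $1+\kappa\delta_r$. The
quantity $\delta_r$ cannot be replaced by a smaller one (Theorem~\ref{thm:main}). The graph
filter theorem of \cite{YGSM} is the case $r=\infty$.
\item If the edge weights of $S$ are nonzero and of one sign, then filters are exactly
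optimal for all GSSs and all radii if and only if the graph is distance-regular and $S$ is
an affine function of its adjacency matrix (Theorem~\ref{thm:exact}). This result allows
unstable plants and constraints on the state response.
\item For the adjacency matrix of a random regular graph of fixed degree $d\ge3$, and for
bounded $\kappa$, the factor is $1+o(1)$ when $r=o(\log N)$. It stays bounded up to
$1-\varepsilon$ times the diameter, and its worst case is infinite at $1+\varepsilon$ times
the diameter (Theorem~\ref{thm:random}). The plant may be dense, and its eigenvalues need
not depend smoothly on those of $S$.
\end{itemize}

\emph{Related work:} Near-optimality of localized controllers has been proved for sparse
plants on graphs of subexponential growth by Shin et al.\ \cite{Shin} and by Zhou and Matias
\cite{ZM}, and for spatially decaying plants by Zhang, Li and Li \cite{ZLL}. Those bounds,
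like the suboptimality bound of \cite{YGSM}, compare with the centralized optimum and are
useful when its tails are small. Ours compare with the best controller that has the same
information, and require no spatial decay. The approximation of linear maps by graph filters
is studied in \cite{SMR}, and its limits on lattices in \cite{NA}. The use of the adjacency
algebra to characterize regularity properties comes from algebraic graph theory
\cite{Row,DDFGG}.

The closest work in technique concerns quantum ergodicity on regular graphs
\cite{ALM,Ana}. Our operators on non-backtracking walks, the commutator identity that they
satisfy, and the use of a Poisson equation come from Anantharaman \cite{Ana}. For fixed $r$
on two-sided expanders of growing girth, $\delta_r\to0$ already follows from her estimate
\cite[Remark~1.2]{Ana}. That estimate needs most balls of the relevant radius to be trees,
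which fails on random regular graphs beyond half the diameter. To go further we prove an
estimate that is linear in $r$, using Gordin's martingale approximation \cite{Gor}, and we
show that few extensions of a geodesic have a shortcut.

\emph{Notation:} Inner products and norms are Euclidean: Frobenius for matrices, and
$\ell_2$ for sequences and functions. The operator norm is $\|\cdot\|_\op$. ``With high
probability'' means with probability tending to one as $N\to\infty$.

\section{The Linear Quadratic Regulator Problem with Communication Constraints}
\label{sec:lqr}

Let $\cG$ be a connected simple graph on $N\ge2$ nodes, with distance $\dist$, diameter $D$
and adjacency matrix $\Adj$. A graph matrix description (GMD) is a real symmetric matrix $S$
with $S_{ij}=0$ whenever $\dist(i,j)>1$. For $r\in\{0,1,\dots,\infty\}$ put
\[
\cL_r=\{X\in\mathbb R^{N\times N}:X_{ij}=0\text{ if }\dist(i,j)>r\},\qquad
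\cP_r=\operatorname{span}\{S^k:0\le k\le r\}\subseteq\cL_r .
\]
Thus $\cP_r$ consists of the filters with $r+1$ taps, and $\cA:=\cP_\infty$ is the algebra
of all functions of $S$.

Each node has a scalar state and input, and
\[
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0.
\]
The $w_j(t)$ are independent with mean zero and variance one. The cost of a policy is
\[
\liminf_{n\to\infty}\frac1n\sum_{t=1}^{n}
\mathbb E\big[x(t)^\top Qx(t)+u(t)^\top Ru(t)\big].
\]

\begin{definition}[Graph Symmetric System]
The problem is a GSS if $A,B,Q,R\in\cA$, $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable
and $(A,Q^{1/2})$ is detectable.
\end{definition}

In \cite{YGSM} the four matrices share an eigenbasis with $S$, and the filter form is
deduced when $S$ has distinct eigenvalues. In that case the two notions of symmetry agree.

\begin{definition}[Reach profile]
A reach profile is a nondecreasing sequence $\br=(r_1,r_2,\dots)$ in
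$\{0,1,\dots,\infty\}$. A policy is \emph{admissible} if each $u_i(t)$ is a
square-integrable function of
$\{w_j(t-s):1\le s\le t,\ \dist(i,j)\le r_s\}$. We write $T$ for the number of finite
entries of $\br$.
\end{definition}

Admissible policies may be nonlinear and time-varying, and may use messages of any size.
Three profiles are of particular interest.
\begin{enumerate}
\item[(I)] \emph{Fixed radius:} $r_t=r$. Nodes measure their disturbances and share them
within $r$ hops.
\item[(II)] \emph{One-step delayed sharing:} $\br=(r,\infty,\infty,\dots)$. Equivalently,
node $i$ knows the current states within $r$ hops and all earlier states.
\item[(III)] \emph{Finite speed:} $r_t=r+\rho(t-1)$ with $0\le r\le\rho$. If
$A\in\cP_\rho$ and $B\in\cP_{\rho-r}$, this is equivalent to node $i$ knowing $x_j(t-s)$
whenever $s\ge0$ and $\dist(i,j)\le r+\rho s$.
\end{enumerate}
The equivalences are standard \cite{HoChu,BV} and follow by induction on $t$. In both cases,
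whenever node $i$ receives $x_j(t)$ or $w_j(t-1)$, it can compute their difference
$[Ax(t-1)+Bu(t-1)]_j$ from its data about earlier times.

\section{Optimal Localized Controllers via System Level Synthesis}

\subsection{Background: System Responses}

Following System Level Synthesis \cite{SLS}, call a pair
$\Phi=(\Phi_x[t],\Phi_u[t])_{t\ge1}$ \emph{achievable} if it is square-summable and
\begin{equation}\label{eq:ach}
\Phi_x[1]=I,\qquad\Phi_x[t+1]=A\Phi_x[t]+B\Phi_u[t].
\end{equation}
The policy $u(t)=\sum_{s=1}^t\Phi_u[s]w(t-s)$ then has cost
\begin{equation}\label{eq:cost}
J(\Phi)=\sum_{t\ge1}\big(\|Q^{1/2}\Phi_x[t]\|^2+\|R^{1/2}\Phi_u[t]\|^2\big).
\end{equation}
Let $J^\star$ be the minimum of $J$ over achievable pairs. Let $\Jl(\br)$ be the minimum
subject to $\Phi_u[t]\in\cL_{r_t}$, and $\Jf(\br)$ the minimum subject to
$\Phi_u[t]\in\cP_{r_t}$. Infeasible problems have value $\infty$. For profile (I), the
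filter constraint reads $\boldsymbol\Phi_u(z)=\sum_{k=0}^r\boldsymbol\phi_k(z)S^k$, the form
used in \cite{YGSM}. It takes $r$ scalar exchanges per time step.

The next lemma is a version of the classical optimality of linear team strategies
\cite{Rad,HoChu}.

\begin{lemma}\label{lem:linear}
For a GSS, the least cost of an admissible policy is $\Jl(\br)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

Let $P$ be the stabilizing solution of the Riccati equation, $H=R+BPB$ and
$K^\star=-H^{-1}BPA$. The equation is scalar on each eigenspace of $S$. Hence $P$, $H$,
$K^\star$ and the optimal response $V^\star_t=K^\star(A+BK^\star)^{t-1}$ lie in $\cA$.
Completion of squares gives, for every achievable $\Phi$,
\begin{equation}\label{eq:square}
J(\Phi)-J^\star=\sum_{t\ge1}\|H^{1/2}(\Phi_u[t]-K^\star\Phi_x[t])\|^2 .
\end{equation}

\begin{assumption}\label{as}
Either $T<\infty$ or $\|A\|_\op<1$.
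\end{assumption}

Under this assumption, define an operator on square-summable sequences
$V=(V_t)_{1\le t\le T}$ of matrices, together with its condition number:
\[
(\cM V)_t=H^{1/2}\Big(V_t-K^\star\sum_{s<t}A^{t-1-s}BV_s\Big),\qquad
\kappa=\|\cM\|_\op^2\,\|\cM^{-1}\|_\op^2 .
\]
Set $\kappa=1$ if $T=0$. For $T=1$, $\kappa$ is the condition number of $H$. For finite $T$,
it is bounded in terms of $T$ and the operator norms of $A,B,K^\star,H,H^{-1}$. If
$\|A\|_\op<1$, then
\[
\kappa\le\|R^{-1}\|_\op
\Big(\|R\|_\op+\frac{\|Q\|_\op\|B\|_\op^2}{(1-\|A\|_\op)^2}\Big).
\]
For $T=\infty$ this holds because $\|\cM V\|^2$ is the quadratic part of \eqref{eq:cost} as
a function of $\Phi_u=V$. It passes to finite $T$ because $\cM$ and $\cM^{-1}$ are causal.
None of these bounds involves $N$.

\subsection{The Cost of Restricting to Graph Filters}

Let $M_{\le r}$ be the matrix $M$ with its entries at distance greater than $r$ set to zero,
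and let $M_{>r}=M-M_{\le r}$.

\begin{definition}[Defect]
The defect $\delta_r$ of $S$ is the least $\delta\ge0$ such that
\[
\|M_{\le r}\|^2\le\delta\,\|M_{>r}\|^2
\qquad\text{for all }M\in\cA\text{ with }M\perp\cP_r .
\]
If there is no such number, $\delta_r=\infty$. Note that $\delta_\infty=0$.
\end{definition}

A small defect means that what $r+1$ taps cannot represent lies mostly beyond $r$ hops, where
no $r$-hop controller can represent it either.

\begin{theorem}\label{thm:main}
Let $S$ be a GMD and $\br$ a reach profile.
\begin{enumerate}
\item If $\delta:=\sup_t\delta_{r_t}<\infty$, then every GSS satisfying
Assumption~\ref{as} has
\[
\Jf(\br)-J^\star\le(1+\kappa\delta)\big(\Jl(\br)-J^\star\big).
\]
\item If $1\le c<1+\delta_{r_1}$, then there are GSSs with $\|A\|_\op<1$ and $\kappa$
arbitrarily close to $1$ such that $\Jf(\br)-J^\star>c\,(\Jl(\br)-J^\star)$.
\end{enumerate}
In particular, for profiles (I) and (II), the factor $1+\kappa\delta_r$ is sharp as
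$\kappa\to1$.
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\cA$. Left multiplication by an element of
$\cA$ is self-adjoint and preserves $\cA$, so it commutes with $\Pi$.

Suppose that $\delta_r<\infty$, $Y\in\cL_r$ and $Y\perp\cP_r$. Then $M=\Pi Y$ is orthogonal
to $\cP_r$, and
\[
\|M\|^2=\langle Y,M_{\le r}\rangle\le\sqrt{\delta_r/(1+\delta_r)}\,\|Y\|\,\|M\|.
\]
By Pythagoras' theorem, this gives
\begin{equation}\label{eq:angle}
\|\Pi Y\|^2\le\delta_r\|Y-\Pi Y\|^2 .
\end{equation}

By \eqref{eq:square}, $\Jl(\br)-J^\star$ is the minimum of $\|\cM(V-V^\star)\|^2$ over
$V_t\in\cL_{r_t}$. Indeed, if $T<\infty$ we continue with $\Phi_u[t]=K^\star\Phi_x[t]$ for
$t>T$. If $T=\infty$, every square-summable $V$ is achievable because $A$ is stable. In the
same way, $\Jf(\br)-J^\star$ is the minimum over $V_t\in\cP_{r_t}$.

Take a minimizer $V$ of the first problem. Write $V_t=F_t+Y_t$, with $F_t\in\cP_{r_t}$ and
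$Y_t\perp\cP_{r_t}$. Since $\cM$ commutes with $\Pi$,
\[
\Jl(\br)-J^\star=e_1^2+e_2^2,\qquad
e_1=\|\cM(F+\Pi Y-V^\star)\|,\quad e_2=\|\cM(Y-\Pi Y)\|.
\]
By \eqref{eq:angle}, $\|\cM\Pi Y\|^2\le\kappa\delta e_2^2$. Therefore
\[
\|\cM(F-V^\star)\|^2\le\big(e_1+\sqrt{\kappa\delta}\,e_2\big)^2
\le(1+\kappa\delta)(e_1^2+e_2^2),
\]
which proves part 1.

For part 2, choose $M\in\cA$ with $M\perp\cP_{r_1}$ and $\|M\|^2>c\|M_{>r_1}\|^2$. Take
$A=\eta M$ and $B=Q=R=I$, and let $\eta\to0$. Then $P=I+O(\eta^2)$ and
$\cM=\sqrt2\,\mathrm{Id}+O(\eta)$, so $\kappa\to1$. Also
$V^\star=(-\eta M/2,0,0,\dots)+O(\eta^2)$ in $\ell_2$. The two minimization formulas give
\[
\Jf(\br)-J^\star=\tfrac12\eta^2\|M\|^2+o(\eta^2),\qquad
\Jl(\br)-J^\star=\tfrac12\eta^2\|M_{>r_1}\|^2+o(\eta^2).\qedhere
\]
\end{proof}

\begin{remark}
For $\br=(\infty,\infty,\dots)$, part 1 says that $\Jf=J^\star$. This is the graph filter
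conclusion of \cite[Thm.~2]{YGSM}.
\end{remark}

\subsection{Exact Optimality}

A graph is \emph{$m$-walk-regular} if, for pairs of nodes at distance at most $m$, the
number of walks of each length between them depends only on their distance \cite{DDFGG}.
By Rowlinson's theorem \cite{Row}, a connected graph is $D$-walk-regular if and only if it
is distance-regular.

\begin{theorem}\label{thm:exact}
For a GMD $S$ and $1\le m\le D$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every GSS and all sequences $s_t,r_t\in\{0,\dots,m,\infty\}$, the minimum of
$J$ over achievable pairs with $\Phi_x[t]\in\cL_{s_t}$ and $\Phi_u[t]\in\cL_{r_t}$, if such
pairs exist, is attained with $\Phi_x[t]\in\cP_{s_t}$ and $\Phi_u[t]\in\cP_{r_t}$.
\item[(b)] $\delta_0=\dots=\delta_m=0$.
\end{enumerate}
If the entries of $S$ on the edges are nonzero and of one sign, they are also equivalent to
\begin{enumerate}
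\item[(c)] $S\in\operatorname{span}\{I,\Adj\}$ and $\cG$ is $m$-walk-regular.
\end{enumerate}
If (b) holds with $m=D$, then every $\delta_r$ vanishes and (a) holds for arbitrary radii.
\end{theorem}

\begin{proof}
Part 2 of Theorem~\ref{thm:main}, with $c=1$, shows that (a) implies (b). Conversely,
$\delta_r=0$ gives $\Pi\cL_r=\cP_r$ by \eqref{eq:angle}. The minimum in (a) is attained,
because $J$ is coercive on achievable pairs by detectability. Applying $\Pi$ to a minimizer
preserves \eqref{eq:ach}. It does not increase \eqref{eq:cost}, since
$Q^{1/2},R^{1/2}\in\cA$. So (b) implies (a). If $\delta_D=0$ then $\cA=\cP_D$, which gives
the last assertion.

For (c), observe that
\begin{equation}\label{eq:zero}
\delta_k=0\iff M_{\le k}\in\cP_k\text{ for all }M\in\cA .
\end{equation}
For the forward implication, split $M$ into its components in $\cP_k$ and $\cP_k^\perp$.
For the reverse, use $\|M_{\le k}\|^2=\langle M,M_{\le k}\rangle$.

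Assume (b), and let $\Delta_k$ be the $0/1$ matrix of pairs at distance $k$. By the
Perron--Frobenius theorem, $S$ has a simple eigenvalue with a positive eigenvector $v$, so
$vv^\top\in\cA$. By \eqref{eq:zero} with $k=0$, $v$ is constant. Thus the all-ones matrix is
in $\cA$, and truncating it shows that $\Delta_k\in\cP_k$ for $k\le m$. The case $k=1$ gives
$S\in\operatorname{span}\{I,\Adj\}$. Counting dimensions,
$\cP_m=\operatorname{span}\{\Delta_0,\dots,\Delta_m\}$. Applying \eqref{eq:zero} to the
powers of $\Adj$ now gives $m$-walk-regularity.

Assume (c). For $k\le m$, the matrix $\Adj^k$ is a combination of
$\Delta_0,\dots,\Delta_k$ with a positive last coefficient. Hence these matrices span
$\cP_k$. By walk-regularity their span contains $M_{\le k}$ for each $M\in\cA$, and
\eqref{eq:zero} gives (b).
\end{proof}

\section{Localized Graph Filters on Regular Networks}

Exact optimality requires a very rigid graph. We now show that approximate optimality is
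typical among regular graphs. In this section $\cG$ is $d$-regular with $d\ge3$, $q=d-1$ and
$S=\Adj$. The Laplacian gives the same spaces $\cP_r$, and hence the same results.

\subsection{Expanders of Large Girth}

\begin{theorem}\label{thm:girth}
Suppose that the second largest eigenvalue of $S$ is at most $(1-\beta)d$, where
$0<\beta\le1$. If $r\ge0$ and $h\ge1$ are integers and the girth exceeds $2r+4h$, then
\[
\delta_r\le\frac{6(r+5/\beta)}{h}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:transport}.
\end{proof}

\subsection{Random Regular Graphs}

\begin{theorem}\label{thm:random}
Fix $d\ge3$ and $0<\varepsilon<1$. There is $C=C(d,\varepsilon)$ such that a uniformly
random $d$-regular graph on $N$ nodes satisfies, with high probability,
\begin{align*}
\delta_r&\le C\,\frac{r+1}{\log N}&&\text{for all }0\le r\le(1-\varepsilon)\log_qN,\\
\delta_r&=\infty&&\text{for all }(1+\varepsilon)\log_qN\le r\le N^{1-\varepsilon}.
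\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

The event in this theorem depends only on the graph. On it, every GSS and profile satisfying
Assumption~\ref{as}, with finite entries at most $r\le(1-\varepsilon)\log_qN$, obey
\[
\Jf(\br)-J^\star\le\Big(1+C\kappa\,\frac{r+1}{\log N}\Big)\big(\Jl(\br)-J^\star\big).
\]
In the second range of radii no finite factor works for profiles (I) and (II), even with
$\kappa$ close to $1$.

\subsection{State Feedback with Finite Communication Speed}

For $\rho\ge1$, the radii of profile (III) eventually pass the diameter. For sparse plants,
including unstable ones, we can still compare total costs.

\begin{corollary}\label{cor:speed}
Fix $d\ge3$, integers $0\le r\le\rho$, and $c>1$, and let $\br$ be profile (III). Consider
the GSSs with $A\in\cP_\rho$, $B\in\cP_{\rho-r}$ and $Q\succ0$ for which some $K_0\in\cP_r$
satisfies $\|A+BK_0\|_\op\le1-1/c$, and $A,B,K_0,Q,R,Q^{-1},R^{-1}$ have operator norm at
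most $c$. On a random $d$-regular graph, with high probability,
\[
\Jf(\br)\le(1+o(1))\,\Jl(\br)
\]
uniformly over these systems.
\end{corollary}

\begin{proof}
Fix $T\ge1$, and obtain $\br'$ from $\br$ by setting the entries after the $T$th to
$\infty$. Comparison with the gain $K_0$ bounds $\|P\|_\op$ in terms of $c$, so the
condition number for $\br'$ is bounded in terms of $c$ and $T$. Theorems~\ref{thm:main}
and~\ref{thm:random} give
\[
J':=\Jf(\br')\le(1+o(1))\Jl(\br')\le(1+o(1))\Jl(\br).
\]
The response attaining $J'$ has $\|\Phi_x[t_0]\|^2\le cJ'/T$ for some $t_0\le T$. From lag
$t_0$ on, use $\Phi_u[t]=K_0\Phi_x[t]$ instead. The new tail costs at most
$2c^4\|\Phi_x[t_0]\|^2$. By induction, $\Phi_x[t]\in\cP_{\rho(t-1)}$ and
$\Phi_u[t]\in\cP_{r_t}$ for all $t$. Hence $\Jf(\br)\le(1+2c^5/T)J'$. Let $N\to\infty$ and
then $T\to\infty$.
\end{proof}

\section{Examples}

Two families of spatially invariant networks, both with $S=\Adj$, behave in opposite ways.

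\subsection{Cycles and Hypercubes}

These graphs are distance-regular. By Lemma~\ref{lem:linear} and Theorem~\ref{thm:exact},
for every GSS and reach profile, no admissible policy improves on the best filter with
$r_t+1$ taps at lag $t$.

\subsection{The Square Torus}

Let $\cG$ be the $p\times p$ torus with $p\ge5$ prime. Write $S=S_1+S_2$, where $S_1$ and
$S_2$ are the adjacency matrices in the two directions. Let $M=S_1S_2\in\cL_2$ be the matrix
of diagonal neighbors, which also appears in \cite{NA}.

The eigenvalues of $S$ are $\omega^j+\omega^{-j}+\omega^k+\omega^{-k}$, where $\omega$ is a
primitive $p$th root of unity. A rational relation among $1,\omega,\dots,\omega^{p-1}$ has
all its coefficients equal, so each eigenvalue determines the multiset $\{\pm j,\pm k\}$
modulo $p$. It therefore determines the corresponding eigenvalue of $M$, and $M\in\cA$.

A polynomial in $S$ of degree exactly $l\le(p-1)/2$ has a nonzero entry between $(0,0)$ and
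$(l,0)$, where $M$ vanishes. So for $2\le r\le(p-1)/2$, the component of $M$ orthogonal to
$\cP_r$ is a nonzero element of $\cA\cap\cL_r$. Hence $\delta_r=\infty$, although the graph
is vertex-transitive.

\section{Conclusion}

For well-conditioned GSSs that are stable or have delayed sharing, the defect $\delta_r$
determines the worst-case loss from using graph filters under a communication constraint.
For adjacency matrices, it vanishes on distance-regular graphs and has a sharp threshold at
the diameter on random regular graphs. We have not determined whether $\delta_r\to0$ when
$r$ is a fixed fraction of the diameter. We also do not treat the nonconvex problem in which
nodes only ever observe the states within a fixed radius.

\appendix

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Each response feasible for $\Jl(\br)$ defines an admissible policy of the same cost.
Conversely, take an admissible policy and $s\ge0$. The matrices
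$\mathbb E[x(s+t)w(s)^\top]$ and $\mathbb E[u(s+t)w(s)^\top]$, $t\ge1$, satisfy
\eqref{eq:ach}. The second lies in $\cL_{r_t}$ by independence.

Let $J_h$ be the minimum of the first $h$ terms of \eqref{eq:cost}, subject to
\eqref{eq:ach} and $\Phi_u[t]\in\cL_{r_t}$. The $w_j(s)$ are orthonormal random variables.
By Bessel's inequality, the expected cost up to time $n$ is at least $J_1+\dots+J_n$. Since
$J_h$ is nondecreasing, the policy costs at least $\lim_hJ_h$.

Suppose that this limit is finite. Since $R\succ0$, a subsequence of the minimizers
converges at every lag. Its limit satisfies the constraints and costs at most $\lim_hJ_h$.
It is square-summable because $R\succ0$ and $(A,Q^{1/2})$ is detectable. Thus
$\Jl(\br)\le\lim_hJ_h$. \qed

\section{Proof of Theorem~\ref{thm:girth}}\label{app:transport}

From now on, ``walk'' means non-backtracking walk. Let $\cF_k$ be the space of real
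functions on walks $(x_0,\dots,x_k)$ of length $k$. We regard these spaces as mutually
orthogonal. Let $W_k$ be the matrix counting walks of length $k$ between pairs of nodes.
Then $W_k\in\cP_k$, since $W_0=I$, $W_1=S$, $W_2=S^2-dI$ and $W_{k+1}=SW_k-qW_{k-1}$ for
$k\ge2$.

Define $a,b:\cF_k\to\cF_{k+1}$ by
\[
(a\phi)(x_0,\dots,x_{k+1})=q^{-1/2}\phi(x_1,\dots,x_{k+1}),\qquad
(b\phi)(x_0,\dots,x_{k+1})=q^{-1/2}\phi(x_0,\dots,x_k).
\]
Put $\nabla=a-b$ and $U=b^*a$. Directly from the definitions, $ab=ba$, and
\begin{equation}\label{eq:rules}
\begin{gathered}
a^*a=b^*b=I\ \text{ on }\cF_k\ (k\ge1),\qquad b^*a=ab^*\ \text{ on }\cF_k\ (k\ge2),\\
\nabla^*\nabla=2(dI-S)/q\ \text{ on }\cF_0 .
\end{gathered}
\end{equation}
In particular $Ua=aU$ on $\cF_k$ for $k\ge1$.

For $M\in\cA$, let $\widehat M_k(x_0,\dots,x_k)=M_{x_0x_k}$, and write $\widehat M$ for the
family $(\widehat M_k)_{k\ge0}$. Evaluating $SM-MS=0$ at the endpoints of a walk of length
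$k\ge1$ gives $\nabla\widehat M_{k-1}+\nabla^*\widehat M_{k+1}=0$, as in
\cite[(2.3)]{Ana}. So
$\langle-\nabla^*\psi,\widehat M\rangle=\langle\nabla\psi,\widehat M\rangle$ for
$\psi\in\cF_k$. Since $-\nabla^*ab\psi=\nabla\psi$, iteration yields
\begin{equation}\label{eq:move}
\langle-\nabla^*\psi,\widehat M\rangle=\langle(ab)^m\nabla\psi,\widehat M\rangle
\qquad(\psi\in\cF_k,\ k\ge1,\ m\ge0).
\end{equation}
The next two lemmas assume the spectral gap of Theorem~\ref{thm:girth}, but nothing about
the girth.

\begin{lemma}\label{lem:poisson}
If $f\in\cF_1$ has sum zero, then $(I-U)g=f$ has a solution with $\|g\|\le5\|f\|/\beta$.
\end{lemma}

\begin{proof}
Let $\tau$ reverse directed edges, and put $f'=q(qI+\tau)^{-1}f$. Then $f'$ has sum zero and
$\|f'\|\le2\|f\|$. Let $\sigma(x)=\sum_{y\sim x}f'(x,y)$. Solve $q(dI-S)v=\sigma$ with
$\|v\|\le\|\sigma\|/(q\beta d)$, and set
\[
g(x,y)=qv(y)-v(x)+f'(x,y).
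\]
Then $\sum_{z\sim y}g(y,z)=(q^2-1)v(y)$, and hence
\[
q\,((I-U)g)(x,y)=qg(x,y)+g(y,x)-\sum_{z\sim y}g(y,z)=qf(x,y).
\]
Finally $\|\sigma\|\le\sqrt d\,\|f'\|$, so
$\|g\|\le d^{3/2}\|v\|+\|f'\|\le(\frac d{q\beta}+1)\|f'\|\le5\|f\|/\beta$.
\end{proof}

The following lemma recovers the short-range part of $M$ from its values on long walks.

\begin{lemma}\label{lem:transport}
Let $M\in\cA$ with $M\perp\cP_r$, and let $p>r$. There is $Z_p\in\cF_p\oplus\cF_{p+1}$ with
\[
\langle Z_p,\widehat M\rangle=\|M_{\le r}\|^2,\qquad
\|Z_p\|^2\le6(r+5/\beta)\|M_{\le r}\|^2 .
\]
Moreover, $Z_p$ is a sum of $O((r+1)^2)$ terms $a^ib^j\phi$, where $\phi\in\cF_l$ is
supported on geodesics, $l\ge1$, $i+j+l\in\{p,p+1\}$ and
$\|\phi\|\le5\|M_{\le r}\|/\beta$.
\end{lemma}

\begin{proof}
Choose one geodesic for each ordered pair $(x,y)$ within distance $r$. Let $X=\sum_{k\le r}X_k$
equal $M_{xy}$ on that geodesic and vanish on all other walks. Subtract from each $X_k$ its
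mean to obtain $Y_k$, and let $Y=\sum_kY_k$. The sum of $\widehat M_k$ is
$\langle W_k,M\rangle=0$ for $k\le r$. Thus
\[
\langle Y,\widehat M\rangle=\|M_{\le r}\|^2,\qquad\|Y\|\le\|X\|=\|M_{\le r}\|.
\]

\emph{Step 1: write $Y_k=-\nabla^*\psi_k$.} On the functions of sum zero in $\cF_0$ we have
$\nabla^*\nabla\succeq2\beta I$. Take $\psi_0=-\nabla(\nabla^*\nabla)^{-1}Y_0$. Then
$\|\psi_0\|^2\le\|Y_0\|^2/(2\beta)$ and $\|\nabla\psi_0\|^2\le2\|Y_0\|^2/\beta$.

For $k\ge1$, use Lemma~\ref{lem:poisson} to solve $(I-U)g_k=(b^*)^{k-1}Y_k$, and set
\begin{equation}\label{eq:chi}
\chi_k=\sum_{s=0}^{k-2}a^s(b^*)^sY_k+a^{k-1}g_k,\qquad\psi_k=-a\chi_k .
\end{equation}
By \eqref{eq:rules}, applying $I-U$ makes the sum telescope, and
$-\nabla^*\psi_k=(I-U)\chi_k=Y_k$. Also $\|\chi_k\|\le(r+5/\beta)\|Y_k\|$. Since
$b\chi_k=bY_k+bb^*a\chi_k$,
\[
\nabla\psi_k=a(b-a)\chi_k=abY_k-a\xi_k,\qquad\xi_k:=(I-bb^*)a\chi_k .
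\]
Here $b^*\xi_k=0$. As $bb^*$ is an orthogonal projection on $\cF_{k+1}$,
\[
\|\xi_k\|^2=\|\chi_k\|^2-\|\chi_k-Y_k\|^2\le2\|\chi_k\|\|Y_k\|\le2(r+5/\beta)\|Y_k\|^2 .
\]

\emph{Step 2: move outward.} Choose $m_k\ge0$ with $k+2+2m_k\in\{p,p+1\}$, and put
\[
Z_p=\sum_{k=0}^r(ab)^{m_k}\nabla\psi_k .
\]
By \eqref{eq:move}, $\langle Z_p,\widehat M\rangle=\langle Y,\widehat M\rangle$.

The vectors $b^{m_k}a^{m_k+1}\xi_k$, $1\le k\le r$, are pairwise orthogonal. Indeed,
$a^{m_k+1}\xi_k\in\ker b^*$ by \eqref{eq:rules}, and different powers of the isometry $b$
send vectors of $\ker b^*$ to orthogonal vectors. If instead $m_k=m_{k'}$ with $k\ne k'$,
the two vectors live on walks of different lengths. Therefore
\[
\|Z_p\|\le\sqrt{2/\beta}\,\|Y_0\|+\sum_{k=1}^r\|Y_k\|
+\Big(\sum_{k=1}^r\|\xi_k\|^2\Big)^{1/2}\le(1+\sqrt2)\sqrt{r+5/\beta}\,\|Y\|,
\]
and $(1+\sqrt2)^2<6$.

\emph{Step 3: supports.} Substitute $Y_k=X_k-\text{constant}$ in the sum in \eqref{eq:chi}.
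The function $(b^*)^sX_k$ is supported on initial segments of geodesics. A constant in
$\cF_k$ is $a^{k-1}$ applied to a constant in $\cF_1$ of the same norm. These constants,
$g_k$ and $\psi_0$ are functions on edges, and edges are geodesics. All of these functions
have norm at most $5\|X\|/\beta$. Expanding $Z_p$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
Let $M\in\cA$ with $M\perp\cP_r$. Let $Z$ be the average of the $Z_p$ over
$p=r+1,r+3,\dots,r+2h-1$. These vectors are orthogonal, so
\begin{equation}\label{eq:Z}
\langle Z,\widehat M\rangle=\|M_{\le r}\|^2,\qquad
\|Z\|^2\le\frac{6(r+5/\beta)}h\|M_{\le r}\|^2 .
\end{equation}
By the girth assumption, every walk of length at most $r+2h$ is the unique geodesic between
its endpoints. So the restriction of $\widehat M$ to the support of $Z$ has norm at most
$\|M_{>r}\|$. The Cauchy--Schwarz inequality finishes the proof.
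\end{proof}

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Put $L=\log_qN$, $n=\lfloor(1-\varepsilon/2)L\rfloor$ and
$h=\lfloor\varepsilon L/8\rfloor$. We use three published results. For fixed $d\ge3$, with
high probability:
\begin{enumerate}
\item[(F1)] The second largest eigenvalue of $S$ is at most $2\sqrt q+o(1)$ \cite{Fri}. So
we may take a constant $\beta=\beta(d)>0$.
\item[(F2)] Every unit eigenvector $v$ satisfies
$\|v\|_\infty\le(\log N)^{O(1)}/\sqrt N$ \cite{HY}.
\item[(F3)] The diameter is $(1+o(1))L$ \cite{BF}.
\end{enumerate}
Without large girth, several walks may join the same pair of nodes, and a long walk may have
nearby endpoints. The next two lemmas control these effects. Let $\mu_{xy}$ be the number of
walks of length at most $n$ from $x$ to $y$, and let $\mu=\max_{x,y}\mu_{xy}$.

\begin{lemma}\label{lem:count}
With high probability, $\mu\le(\log N)^{O(1)}$, and there is a set $\mathcal B$ of at most
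$3N^{7/10}$ nodes such that $\mu_{xy}\le C_1(d,\varepsilon)$ whenever
$x,y\notin\mathcal B$.
\end{lemma}

\begin{proof}
We use the configuration model, which is simple with probability bounded below and is
uniform when conditioned to be simple \cite{Bol}. Consider a connected graph with $v$
vertices and $e=v+s=O(\log N)$ edges, and call $s$ its excess. For $s\ge0$, its expected
number of embeddings is at most
\[
N^v(dN-2e)^{-e}\prod_u d\,q^{\deg u-1}\le2q^eN^{-s}.
\]
Up to isomorphism, there are at most $(\log N)^{O(s+1)}$ such graphs with at most two
leaves. This is because suppressing the vertices of degree two leaves $O(s+1)$ vertices and
edges.

Let $k_0=\lceil6/\varepsilon\rceil$ and $\ell=\lfloor L/10\rfloor$. By Markov's inequality,
the following hold with high probability.
\begin{enumerate}
\item[(i)] No connected subgraph with at most two leaves and at most $k_0n$ edges has excess
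at least $k_0-2$. The expected number of these is at most $N^{2-k_0\varepsilon/2+o(1)}$.
\item[(ii)] Every ball of radius $\ell$ contains at most one cycle (compare \cite{LS}).
Otherwise there is a connected subgraph with no leaves, excess one and at most $4\ell+2$
edges. The expected number of these is at most $N^{-3/5+o(1)}$.
\item[(iii)] At most $N^{1/5}$ nodes lie on cycles of length at most $\ell$. Their expected
number is $O(N^{1/10})$.
\end{enumerate}

Fix $x,y$ with $\mu_{xy}>0$, and let $\Gamma$ be the union of the walks counted by
$\mu_{xy}$. Build $\Gamma$ one walk at a time, with each walk after the first adding an edge.
Only $x$ and $y$ can be leaves. The excess is at least $-1$ after the first walk. Each later
walk increases it, because new vertices have degree at least two and some new edge meets an
old vertex. By (i), fewer than $k_0$ walks are used, and $\Gamma$ has excess less than
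$k_0-2$. So $\Gamma$ has at most $k_0n$ vertices, and at most $2k_0$ of them have degree
three or more.

Cut a walk counted by $\mu_{xy}$ into $11$ pieces of length at most $\ell$. There are at
most $(k_0n)^{10}$ choices for the cut points. Given its endpoints, a piece is determined by
its winding number around the at most one cycle allowed by (ii). It thus has at most
$2\ell+1$ possibilities, and $\mu\le(k_0n)^{10}(2\ell+1)^{11}$.

Let $\mathcal B$ be the set of nodes within distance $n/2$ of a cycle of length at most
$\ell$. By (iii), $|\mathcal B|\le3q^{n/2}N^{1/5}\le3N^{7/10}$. If $x,y\notin\mathcal B$,
then $\Gamma$ has no such cycle, so a walk of length at most $n$ in $\Gamma$ visits each
vertex at most $11$ times. The walk is determined by its decisions, to stop or to move to a
given neighbor, at $x$, at $y$ and at the vertices of degree three or more. Hence
$\mu_{xy}\le(d+1)^{11(2k_0+2)}$.
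\end{proof}

From now on we work on the event of Lemma~\ref{lem:count} and (F1)--(F3). Fix
$r\le(1-\varepsilon)L$, so that $r+4h\le n$. Call a walk \emph{near} if its endpoints are
within distance $r$. All estimates below are uniform in $r$.

\begin{lemma}\label{lem:near}
Let $\phi\in\cF_l$, $l\ge1$, be supported on geodesics, and let $r+2h<i+j+l\le n$. The
restriction of $a^ib^j\phi$ to near walks has norm at most
$N^{-\varepsilon/16+o(1)}\|\phi\|$.
\end{lemma}

\begin{proof}
Fix a geodesic of length $l$ from $x$ to $y$. It has $q^{i+j}$ extensions by $i$ steps at
the start and $j$ steps at the end. It suffices to show that the near ones form a fraction
at most $N^{-\varepsilon/8+o(1)}$. Joining the endpoints of each near extension by a
geodesic shows that their number is at most $\sum_{s\le r}(W_iW_sW_j)_{xy}$.

In the $d$-regular tree, fix two vertices at distance $k$. The vertices at distances $i$ and
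$s$ from them lie on one sphere of radius $(i+s-k)/2$. Lifting walks to this tree gives
$W_iW_s=\sum_{k\le i+s}c_kW_k$ with $0\le c_k\le2q^{(i+s-k)/2}$. We apply this twice. Since
$(W_k)_{xy}=0$ for $k<l$,
\[
(W_iW_sW_j)_{xy}\le4(2n+1)\sum_{k=l}^{i+j+s}q^{(i+j+s-k)/2}(W_k)_{xy}.
\]
We have $(W_k)_{xy}\le2\mu\max\{1,q^{k-n}\}$; for $k>n$ this follows by fixing the first
$k-n$ steps. Each summand is therefore at most
\[
2\mu\max\{q^{(i+j+r-l)/2},\,q^{i+j+r-n}\}\le2\mu\,q^{i+j-h}.
\]
So the fraction of near extensions is $O(n^3\mu q^{-h})\le N^{-\varepsilon/8+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $M\in\cA$ with $M\perp\cP_r$. Let $Z$ be the average of the $Z_p$ over
$p=r+2h+1,r+2h+3,\dots,r+4h-1$. Then \eqref{eq:Z} holds. We split
$\langle Z,\widehat M\rangle$ into the contributions of near walks and of the others.

By Lemmas~\ref{lem:transport} and~\ref{lem:near}, the restriction of $Z$ to near walks has
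norm at most $N^{-\varepsilon/16+o(1)}\|M_{\le r}\|$. The restriction of $\widehat M$ to
near walks of length at most $n$ has norm at most $\sqrt\mu\,\|M_{\le r}\|$. So for large
$N$, near walks contribute at most $\frac12\|M_{\le r}\|^2$.

Write $M=\sum_jf_jv_jv_j^\top$ in an orthonormal eigenbasis of $S$. By (F2), row $x$ of $M$
has squared norm $\sum_jf_j^2v_j(x)^2\le N^{-1+o(1)}\|M\|^2$. By Lemma~\ref{lem:count} and
the symmetry of $M$,
\[
\sum_{\dist(x,y)>r}\mu_{xy}M_{xy}^2
\le C_1\|M_{>r}\|^2+2\mu|\mathcal B|N^{-1+o(1)}\|M\|^2
\le C_1\|M_{>r}\|^2+N^{-1/4}\|M\|^2 .
\]
The Cauchy--Schwarz inequality on the remaining walks, together with \eqref{eq:Z}, gives
\[
\|M_{\le r}\|^2\le\theta\big(C_1\|M_{>r}\|^2+N^{-1/4}\|M\|^2\big),\qquad
\theta=\frac{24(r+5/\beta)}h .
\]
The number $\theta$ is bounded in terms of $d$ and $\varepsilon$, and
$\|M\|^2=\|M_{\le r}\|^2+\|M_{>r}\|^2$. For large $N$ we can absorb the term in
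$\|M_{\le r}\|^2$ on the left. This yields
$\delta_r\le2\theta(C_1+1)\le C(r+1)/\log N$.

For the second assertion, let $E$ be an eigenprojection of $S$. If $E_{xx}>0$, then column
$x$ of $E$, divided by $\sqrt{E_{xx}}$, is a unit eigenvector with entry $\sqrt{E_{xx}}$ at
$x$. By (F2), $\operatorname{rank}E=\operatorname{tr}E\le N^{o(1)}$. Hence
$\dim\cA\ge N^{1-o(1)}$, and for $r\le N^{1-\varepsilon}$ there is a nonzero $M\in\cA$
orthogonal to $\cP_r$. If also $r\ge(1+\varepsilon)L$, then $M_{>r}=0$ by (F3). Thus
$\delta_r=\infty$.
\end{proof}

\end{document}
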